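# On Learning Distributions for Several Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

When all probabilities are bounded away from zero, one add-constant estimator is asymptotically min-max for all smooth sub-exponential $f$-divergences. We show how far this universality extends, for a fixed alphabet and a growing sample size $n$.

On the whole simplex, no estimator is asymptotically min-max for both KL and $\chi^2$. For power divergences, the longest interval of orders that starts at $\alpha$ and shares one asymptotically min-max estimator has length $(2/\sqrt3+o(1))\sqrt\alpha$ as $\alpha\to\infty$. Add-constant estimators reach half this length. Being min-max for order $\alpha$ costs a factor $(2/e+o(1))\alpha$ in KL loss.

More generally, we attach an explicit interval to each smooth $f$ of polynomial growth. Apart from a borderline case, finitely many such losses keep their interior constant under one estimator, for all probabilities above some multiple of $1/n$, exactly when their intervals intersect.

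**Keywords:** distribution estimation, min-max loss, $f$-divergence, simultaneous optimality

## 1. Introduction

### 1.1. Definitions and previous results

An estimated distribution is often put to several uses, and each use has its own loss. It is therefore natural to ask whether the loss must be known when the estimate is made.

Let $\Delta_k$ be the set of distributions on $k\ge2$ symbols. An estimator $q$ maps $n$ independent samples $X^n$ from $p\in\Delta_k$ to a point of $\Delta_k$. Its loss is an $f$-divergence
$$D_f(p\|q)=\sum_i q_if(p_i/q_i),$$
where terms with $q_i=0$ are defined by continuity.

Call $f:[0,\infty)\to[0,\infty)$ *regular* if it is convex, bounded by a polynomial, four times continuously differentiable near $1$, and normalized by $f(1)=f'(1)=0$ and $f''(1)=1$. The main examples are the power divergences (Cressie and Read, 1984) of order $\alpha>0$,
$$f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)},\qquad f_1(x)=x\log x-x+1 .$$
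Orders $\frac12$, $1$ and $2$ give twice the squared Hellinger distance, the KL divergence, and half the $\chi^2$ divergence. We abbreviate $f_\alpha$ to $\alpha$ in indices.

For $L\ge0$ let
$$r^f_{k,n}(q;L)=\sup_{p:\ \min_ip_i\ge L/n}\ \mathbb E\,D_f(p\|q(X^n)),\qquad r^f_{k,n}(q)=r^f_{k,n}(q;0).$$

Kamath, Orlitsky, Pichapati and Suresh (2015, Theorem 10) considered distributions with all $p_i\ge\delta$, for a fixed $0<\delta<1/k$. Their result implies that the min-max loss there is $(k-1)/(2n)+o(1/n)$ for every regular $f$, and that any add-$\beta$ estimator with $\beta>0$ attains it for all these $f$ together. We call this the *interior theorem*.

Say that $q$ is *efficient for $f$ above $L$* if
$$\limsup_{n\to\infty}\ n\,r^f_{k,n}(q;L)\le\frac{k-1}2 .$$
When $L=0$ we simply say *efficient*. No estimator has a smaller constant, so an efficient estimator is asymptotically min-max.

Braess and Sauer (2004) found an efficient estimator for KL, and Kamath et al. showed that the Laplace estimator is efficient for $\chi^2$. These two estimators differ. To our knowledge, it was not known whether they have to.

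### 1.2. Relation to other work

Work on the whole simplex has treated one loss at a time. Besides the papers above, Acharya and Guţă (2017) discuss Hellinger loss, and Ueno and Wolfer (2026) study hockey-stick divergences. Guarantees for many losses at once appear in online forecasting (Kleinberg et al., 2023), where the criterion is cumulative regret. Trade-offs between two risks of one estimator are classical (Brown and Low, 1996).

Our analysis uses the Poisson limit for rare symbols, as Krichevskiy (1998) and Kamath et al. did. It also uses second-order Bayes expansions in the tradition of Levit (1980) and Johnstone and MacGibbon (1992). For KL, the quadratic $Q_f$ defined below appears in the expansion of Komaki (2012).

### 1.3. Add-constant estimators

Let $T_i$ be the number of occurrences of symbol $i$. Call $d:\mathbb N\to(0,\infty)$ *additive* if $d(y)-y$ is bounded, and let $q_d$ assign to symbol $i$ a probability proportional to $d(T_i)$. The add-$\beta$ estimator has $d(y)=y+\beta$. All our upper bounds use additive estimators. Apart from the characterization of add-constant estimators, all our lower bounds hold for arbitrary ones.

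### 1.4. Results

In Section 3 we show that no estimator is efficient for two of the three losses Hellinger, KL and $\chi^2$ (Theorem 5). In particular, none is asymptotically min-max for both KL and $\chi^2$.

In Section 4 we consider all regular $f$. Define
$$Q_f(\beta)=\frac{(\beta-1)(\beta-2)}2+\frac{5-3\beta}6f'''(1)+\frac{f''''(1)}8,\qquad I_f=\{\beta\in\mathbb R:Q_f(\beta)\le0\}.$$
Theorem 6 shows that if the intervals $I_f$ of a family have no common point, then no estimator is efficient for the whole family above any $L$. If the family is finite and the intervals have a common interior point, then one estimator is efficient for the whole family above some $L$.

In Section 5 we return to the whole simplex and prove three results on power divergences.

- Add-$\beta$ is efficient for order $\alpha$ if and only if $\frac{\alpha+1}2-\sqrt{\frac{\alpha+1}{12}}\le\beta\le\frac\alpha2$ (Theorem 9). Such a $\beta$ exists exactly when $\alpha\ge2$.
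- If one estimator is efficient for orders $\alpha<\alpha'$, then $\sqrt{\alpha'+1}-\sqrt{\alpha+1}\le1/\sqrt3$. The constant $1/\sqrt3$ is optimal as $\alpha\to\infty$ (Theorem 11).
- Among estimators efficient for order $\alpha$, the best limiting value of $n$ times the worst-case KL loss is $(k-1)(\alpha/e)(1+o(1))$ as $\alpha\to\infty$ (Theorem 12).

We leave open the borderline case of Theorem 6 and the exact range of compatible orders for a given finite $\alpha$. We also do not address whether Hellinger loss alone has an efficient estimator.

## 2. The Poisson limit

Let $P_z(t)=e^{-z}z^t/\Gamma(t+1)$, and let $Y$ be Poisson with mean $z$. For a rule $d:\mathbb N\to[0,\infty]$ put
$$\ell_f(z,d)=d\,f(z/d),\qquad R_f(d,z)=\mathbb E\,\ell_f(z,d(Y)).$$
The function $\ell_f$ is nonnegative, homogeneous of degree one, and convex in $d$. We extend it continuously to $d\in[0,\infty]$. For a probability measure $\nu$, let
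$$B_f(\nu)=\inf_d\int R_f(d,z)\,\nu(dz).$$
The next three lemmas are proved in Appendix A.

**Lemma 1** *For regular $f$ and additive $d$,*
$$\lim_{n\to\infty} n\,r^f_{k,n}(q_d;L)=(k-1)\sup_{z\ge L}R_f(d,z).$$

**Lemma 2** *Fix an estimator $q$ and an infinite set of sample sizes. There are a subsequence and functions $d_i:\mathbb N^{k-1}\to[0,\infty]$ such that, for all regular $f$, all $L\ge0$ and all $z\in[L,\infty)^{k-1}$,*
$$\liminf n\,r^f_{k,n}(q;L)\ge\sum_{i<k}\mathbb E\,\ell_f\big(z_i,d_i(Y_1,\dots,Y_{k-1})\big)$$
*along that subsequence. Here the $Y_i$ are independent Poisson variables with means $z_i$.*

Draw the $z_i$ independently from a probability measure $\nu$ on $[L,\infty)$. The other counts are then independent of $(z_i,Y_i)$, so each term averages to at least $B_f(\nu)$. Hence every estimator satisfies
$$\liminf_{n\to\infty} n\,r^f_{k,n}(q;L)\ge(k-1)B_f(\nu).\tag{1}$$

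**Lemma 3** *Let $f$ be regular.*

*(a) If $d$ is additive and $d(y)=y+\beta$ for all large $y$, then as $z\to\infty$,*
$$R_f(d,z)=\frac12+\frac{Q_f(\beta)+o(1)}z .$$

*(b) Fix $L\ge0$. Let $\nu_S$ be the exponential law with mean $S$, conditioned on $[L,\infty)$. As $S\to\infty$,*
$$B_f(\nu_S)\ge\frac12+\Big(\min_\beta Q_f(\beta)+o(1)\Big)\frac{\log S}S .$$

Part (b) and (1) confirm that no estimator has a constant below $(k-1)/2$. The logarithm is the Poisson counterpart of the one in the $\chi^2$ lower bound of Kamath et al., where its coefficient is negative. Section 4 rests on the fact that the coefficient can be positive.

## 3. Hellinger, KL and $\chi^2$ divergences

Since $R_\alpha(d,0)=d(0)/\alpha$, efficiency for a low order limits the probability given to an unseen symbol. A higher order needs that probability to be large. The following lemma, proved in Appendix B, quantifies the conflict.

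**Lemma 4** *There is an $\varepsilon>0$ such that, for $(\alpha',\tau)=(1,\frac14)$ and for $(\alpha',\tau)=(2,\frac12)$, every rule with $d(0)\le\tau+\varepsilon$ has $\sup_zR_{\alpha'}(d,z)>\frac12+\varepsilon$.*

**Theorem 5** *There is an absolute constant $c>0$ such that, for every $k\ge2$, every estimator $q$, and all $\alpha<\alpha'$ in $\{\frac12,1,2\}$,*
$$\liminf_{n\to\infty}\ n\max\{r^\alpha_{k,n}(q),\,r^{\alpha'}_{k,n}(q)\}\ge\frac{k-1}2+c .$$

**Proof** Let $c=\varepsilon/2$ and suppose the bound fails. Apply Lemma 2 to sample sizes that realize the lower limit.

Fix $z_1=z$, and draw $z_2,\dots,z_{k-1}$ independently from $\nu_S$ with $L=0$. By Lemma 3(b), for large $S$ each term with $i\ge2$ averages to at least $\frac12-\frac ck$, for both losses.

Let $d(y)$ be the mean of $d_1(y,Y_2,\dots,Y_{k-1})$. By Jensen's inequality, $R_\alpha(d,z)$ and $R_{\alpha'}(d,z)$ are at most $\frac12+2c$ for all $z$. At $z=0$ the first bound gives $d(0)\le\frac\alpha2+2c\le\tau+\varepsilon$. The second bound then contradicts Lemma 4. ∎

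## 4. General $f$-divergences

We now give an obstruction that depends only on $f'''(1)$ and $f''''(1)$. Above a large multiple of $1/n$ it is essentially the only one.

**Theorem 6** *Let $\mathcal F$ be a family of regular functions.*

*(a) Suppose $\mathcal F$ is finite and some $\beta$ has $Q_f(\beta)<0$ for all $f\in\mathcal F$. Then there is an $L$ such that, for every $k$, the add-$\beta$ estimator is efficient above $L$ for all $f\in\mathcal F$. If $\beta\le0$, use $d(y)=\max\{y+\beta,1\}$ instead.*

*(b) Suppose $\bigcap_{f\in\mathcal F}I_f=\emptyset$. Then there are $f,g\in\mathcal F$, possibly equal, with the following property. For every $L\ge0$ there is a $c>0$ such that, for every $k$ and every estimator $q$,*
$$\liminf_{n\to\infty}\ n\max\{r^f_{k,n}(q;L),\,r^g_{k,n}(q;L)\}\ge(k-1)\Big(\frac12+c\Big).$$

**Proof** (a) By Lemma 3(a), there is an $L$ such that $R_f(d,z)\le\frac12$ for all $z\ge L$ and all $f\in\mathcal F$. Apply Lemma 1.

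(b) Each $I_f$ is a compact interval or empty, so $I_f\cap I_g=\emptyset$ for some $f,g\in\mathcal F$. Thus $\max\{Q_f,Q_g\}$ has a positive minimum.

At the minimizer, zero is a convex combination of the derivatives of those quadratics that attain the maximum. Hence $\theta Q_f+(1-\theta)Q_g$ has a positive minimum for some $\theta\in[0,1]$.

The function $h=\theta f+(1-\theta)g$ is regular, and $Q_h=\theta Q_f+(1-\theta)Q_g$. By Lemma 3(b), $B_h(\nu_S)>\frac12$ for some $S$. Now apply (1) to $h$, and use $r^h_{k,n}\le\max\{r^f_{k,n},r^g_{k,n}\}$. ∎

**Remark 7** The proof of Lemma 1 shows that the interior theorem survives for all regular $f$ whenever $n\delta\to\infty$. At $\delta=L/n$ it can fail even for a single loss. For example, $f(x)=\frac12(x-1)^2+\lambda(x-1)^4$ has $\min Q_f=3\lambda-\frac18$. For $\lambda>\frac1{24}$, its min-max constant therefore exceeds $(k-1)/2$ for every $L$.

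For power divergences, $f'''(1)=\alpha-2$ and $f''''(1)=(\alpha-2)(\alpha-3)$. This gives
$$I_\alpha=[m_\alpha-\kappa_\alpha,\ m_\alpha+\kappa_\alpha],\qquad m_\alpha=\frac{\alpha+1}2,\qquad\kappa_\alpha=\sqrt{\frac{\alpha+1}{12}}.\tag{2}$$
The point $1.05$ is interior to $I_{1/2}$, $I_1$ and $I_2$. So the three losses of Theorem 5 do share an efficient estimator above some $L$.

## 5. Power divergences

For $a\ge1$ and $y\ge0$, put $u=y+m_a$. Malmstén's integral for $\log\Gamma$ gives
$$\Lambda_a(y):=a\log u-\log\frac{\Gamma(y+a+1)}{\Gamma(y+1)}=\int_0^\infty e^{-ut}\left(\frac{\sinh(at/2)}{\sinh(t/2)}-a\right)\frac{dt}t\ \ge0.\tag{3}$$
For $a>1$ and additive $d$, direct substitution gives
$$R_a(d,z)=\frac{z^a\,\mathbb E\,d(Y)^{1-a}-z}{a(a-1)}+\frac{\mathbb E[d(Y)-Y]}a.\tag{4}$$
We first reduce efficiency to a pointwise inequality.

**Lemma 8** *Let $a>1$. Let $\beta(\cdot)$ be bounded and nondecreasing on $[0,\infty)$, with $\beta(a)\le a/2$, and suppose $d(y)=y+\beta(y)>0$. Put*
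$$x_1=\frac{(a-1)(\beta(y)-m_a)}u,\qquad x_2=\frac{(a-1)(\beta(y+a+1)-m_a)}u .$$
*Suppose that for all $y\in\mathbb N$ we have $x_2<1$ and*
$$(a-1)\log\Big(1+\frac{x_1}{a-1}\Big)+\log(1-x_2)+\Lambda_a(y)\ge0.\tag{5}$$
*Then $q_d$ is efficient for order $a$.*

**Proof** Let $h=a/2-\beta$. Exponentiating (5) gives
$$d(y)^{1-a}\le\frac{y!}{\Gamma(y+a+1)}\big[y+a+(a-1)h(y+a+1)\big].$$
Multiplying by $z^aP_z(y)$ and summing,
$$z^a\,\mathbb E\,d(Y)^{1-a}\le z\sum_{y\ge0}P_z(y+a-1)+(a-1)\sum_{y\ge0}P_z(y+a)\,h(y+a+1).$$

Let $(\gamma_t)$ be a gamma process, so that $\gamma_t$ increases in $t$ and has the Gamma$(t)$ law. Then $P_z(t)=\Pr(\gamma_t\le z<\gamma_{t+1})$. In particular, the first sum is at most $1$.

Realize $Y$ as the largest integer $j$ with $\gamma_j\le z$. On the event $\{\gamma_{y+a}\le z<\gamma_{y+a+1}\}$ we have $Y<y+a+1$, so $h(Y)\ge h(y+a+1)$. These events are disjoint, and outside their union $Y<a$, so $h(Y)\ge0$. Hence the second sum is at most $\mathbb E\,h(Y)$.

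By (4), $R_a(d,z)\le\mathbb E[h(Y)+\beta(Y)]/a=\frac12$. Apply Lemma 1. ∎

**Theorem 9** *For $k\ge2$ and $\alpha,\beta>0$, the add-$\beta$ estimator is efficient for order $\alpha$ if and only if*
$$\frac{\alpha+1}2-\sqrt{\frac{\alpha+1}{12}}\ \le\ \beta\ \le\ \frac\alpha2 .$$

**Proof** By Lemma 1, efficiency requires $R_\alpha(d,0)=\beta/\alpha\le\frac12$. By Lemma 3(a), it also requires $\beta\in I_\alpha$. This proves necessity.

The stated range is empty unless $\alpha\ge2$. For sufficiency, let $\alpha\ge2$, write $\kappa=\kappa_\alpha$, and write $\beta=m_\alpha-\eta$ with $\frac12\le\eta\le\kappa$. The left side of (5) is
$$(\alpha-1)\log(1-\eta/u)+\log\big(1+(\alpha-1)\eta/u\big)+\Lambda_\alpha(y),$$
which decreases in $\eta$. At $\eta=\kappa$ it equals $\int_0^\infty e^{-ut}F(t)\,dt/t$, where
$$F(t)=\frac{\sinh(\alpha t/2)}{\sinh(t/2)}-(\alpha-1)e^{\kappa t}-e^{-(\alpha-1)\kappa t}.$$
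It suffices to show that $F\ge0$ on $(0,\infty)$.

If $\alpha=2$, then $F=0$. If $\alpha>2$, then
$$F(t)=\tfrac16\alpha(\alpha-1)(\alpha-2)\kappa^3t^3+O(t^4),$$
so $F$ is positive for small $t>0$. It is also positive for large $t$, because $(\alpha-1)/2>\kappa$. Its number of positive zeros, counted with multiplicity, is therefore even.

The function $F(t)\sinh(t/2)$ is a combination of at most six real exponentials, so it has at most five real zeros with multiplicity. Four of them are at the origin. Hence $F$ has no positive zero. ∎

For integer $\alpha$, this case of (5) is the known bound on a product with given mean and variance (Rodin, 2017).

Theorem 9 confirms two numerical findings of Kamath et al. Only $\beta=1$ is efficient for $\chi^2$, and no $\beta$ is efficient for Hellinger loss. It also shows that for every order $\alpha\ge2$, being efficient is the same as being asymptotically min-max.

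We next construct an estimator that covers more orders than any add-constant estimator. The proof is in Appendix C.

**Lemma 10** *Let $0<D<2/\sqrt3$, and set*
$$b=\frac{\alpha+1}2+\frac{D\sqrt\alpha}4,\qquad d(y)=y+b-\frac{\alpha^2}{36(y+b)} .$$
*For all $\alpha\ge\alpha_0(D)$ and all $k$, the estimator $q_d$ is efficient for every order in $[\alpha,\alpha+D\sqrt\alpha]$.*

**Theorem 11** *Fix $k\ge2$. If an estimator is efficient for orders $0<\alpha<\alpha'$, then*
$$\sqrt{\alpha'+1}-\sqrt{\alpha+1}\le\frac1{\sqrt3}.$$
*As $\alpha\to\infty$, the supremum of the lengths $\lambda$ for which one estimator is efficient for all orders in $[\alpha,\alpha+\lambda]$ is $(2/\sqrt3+o(1))\sqrt\alpha$. For add-constant estimators it is $(1/\sqrt3+o(1))\sqrt\alpha$.*

**Proof** By Theorem 6(b) and (2), $m_{\alpha'}-m_\alpha\le\kappa_\alpha+\kappa_{\alpha'}$. This rearranges to the displayed inequality, which gives $\lambda\le\frac2{\sqrt3}\sqrt{\alpha+1}+\frac13$. Lemma 10 gives the matching lower bound.

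By Theorem 9, an add-constant estimator covers $[\alpha,\alpha+\lambda]$ exactly when $m_{\alpha+\lambda}-\kappa_{\alpha+\lambda}\le\alpha/2$. This is the condition $3(\lambda+1)^2\le\alpha+\lambda+1$. ∎

Finally, the cost of serving distant orders is unbounded, and we determine its leading term.

**Theorem 12** *Let $\alpha\ge2$ and $k\ge2$.*

*(a) The estimator $q_d$ with $d(y)=(\Gamma(y+\alpha)/y!)^{1/(\alpha-1)}$ is efficient for order $\alpha$, and*
$$\limsup_{n\to\infty} n\,r^1_{k,n}(q_d)\le(k-1)\big(\Gamma(\alpha)^{1/(\alpha-1)}+1\big).$$

*(b) Every estimator with $\limsup_n n\,r^\alpha_{k,n}(q)\le K$ satisfies*
$$\liminf_{n\to\infty} n\,r^1_{k,n}(q)\ge(k-1)\,\frac\alpha e\,\big(e\alpha(K+1)\big)^{-1/(\alpha-1)}.$$

As $\alpha\to\infty$, both bounds are asymptotic to $(k-1)\alpha/e$, even if $K$ is allowed to grow as $e^{o(\alpha)}$. This is $2\alpha/e$ times the min-max KL constant.

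**Proof** (a) Put $r=\alpha-1$, extend $d$ to real $y\ge0$, and let $\psi$ be the digamma function. By (3) with $a=r$, and since $\psi(y+1)\ge\log y$,
$$0\le d(y)-y\le\alpha/2\le r .$$
Also $z^\alpha\,\mathbb E\,d(Y)^{-r}=z\sum_yP_z(y+r)\le z$. So (4) gives $R_\alpha(d,z)\le\frac12$.

For KL, Jensen's inequality gives $\mathbb E\log\frac z{Y+1}\le0$. Using the identity $z\,\mathbb E\,g(Y)=\mathbb E[Yg(Y-1)]$, we obtain
$$R_1(d,z)\le\mathbb E\Big[d(Y)-Y-Y\log\frac{d(Y-1)}Y\Big]\le\mathbb E\,J(Y)+1,$$
where $J(y)=d(y)-y-y\log(d(y)/y)$. The last step uses $d(y)/d(y-1)=(1+r/y)^{1/r}$.

Since $\psi'(x+1)\le1/x$, we have $d'/d\le\frac1r\log(1+r/y)$. By concavity of the logarithm,
$$J'(y)=(d-y)\frac{d'}d-\log\frac dy\le\frac{d-y}r\log\Big(1+\frac ry\Big)-\log\Big(1+\frac{d-y}y\Big)\le0 .$$
Thus $J\le J(0)=\Gamma(\alpha)^{1/r}$. Apply Lemma 1 to both losses.

(b) Apply Lemma 2 to sample sizes that realize the lower limit. Take $z_i=\alpha$ and all other means zero. All counts vanish with probability $e^{-\alpha}$, so $e^{-\alpha}\ell_\alpha(\alpha,d_i(0))\le K$. Hence
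$$\alpha^\alpha d_i(0)^{1-\alpha}\le\alpha^2e^\alpha(K+1).$$
At $z=0$, Lemma 2 bounds the KL constant below by $\sum_{i<k}d_i(0)$. ∎

## Appendix A. Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1** Write $nD_f(p\|q)=\sum_i\ell_f(np_i,nq_i)$. For $q=q_d$,
$$nq_i=d(T_i)(1+O(1/n))=T_i+O(1),$$
and $nq_i$ is bounded below. Polynomial growth of $f$ gives, for some constant $C$,
$$\ell_f(np_i,nq_i)\le C(1+np_i)^C(1+T_i).\tag{6}$$

Take any sequence of admissible distributions. Pass to a subsequence along which $np_i\to z_i\in[L,\infty]$ and $p_i\to\bar p_i$ for all $i$.

If $z_i<\infty$, then $T_i$ converges in law to a Poisson variable. By (6) and uniform integrability, the $i$th expected term tends to $R_f(d,z_i)$.

If $z_i=\infty$, then on the event $|T_i-np_i|\le(np_i)^{3/4}$ the term equals
$$(1+o(1))\frac{(nq_i-np_i)^2}{2np_i}.$$
The complement contributes $o(1)$, by (6) and Chernoff's bound. So the expected term tends to $(1-\bar p_i)/2$. The same argument for Poisson variables shows that $R_f(d,z)\to\frac12$ as $z\to\infty$.

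Let $j\ge1$ be the number of infinite $z_i$. The corresponding $\bar p_i$ sum to one, so the total tends to
$$\sum_{z_i<\infty}R_f(d,z_i)+\frac{j-1}2\le(k-1)\sup_{z\ge L}R_f(d,z).$$
Taking $p_1=\dots=p_{k-1}=z/n$ gives the reverse inequality. ∎

**Proof of Lemma 2** Replace $q$ by its conditional mean given the counts. By convexity, this increases none of the losses.

By a diagonal argument, along a subsequence $nq_i$ converges in $[0,\infty]$ at every fixed value $y$ of $(T_1,\dots,T_{k-1})$. Call the limit $d_i(y)$.

Take $p_i=z_i/n$ for $i<k$, which is admissible for large $n$. The probability of each $y$ tends to $\prod_iP_{z_i}(y_i)$. Drop the nonnegative $k$th term of the loss and apply Fatou's lemma. ∎

**Proof of Lemma 3** Write $f^{(j)}$ for $f^{(j)}(1)$.

(a) Let $g(x)=xf(1/x)$. Then $g(1)=g'(1)=0$, $g''(1)=1$, and
$$g'''(1)=-3-f^{(3)},\qquad g''''(1)=12+8f^{(3)}+f^{(4)}.$$
Put $W=Y+\beta-z$. For large $z$, on the event $|W|\le z^{3/4}$ the loss is $zg(1+W/z)$. The complement contributes $o(1/z)$, as in the proof of Lemma 1. The moments are
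$$\mathbb EW^2=z+\beta^2,\qquad\mathbb EW^3=(1+3\beta)z+O(1),\qquad\mathbb EW^4=3z^2+O(z).$$
By Taylor's theorem, the coefficient of $1/z$ is
$$\frac{\beta^2}2+\frac{1+3\beta}6g'''(1)+\frac{g''''(1)}8=Q_f(\beta).$$

(b) Let $G$ have the Gamma$(y+1)$ law, and put
$$w_y(d)=\mathbb E\big[\ell_f(G,d)\,\mathbf 1\{|G-y|\le y^{3/4}\}\big].$$
For $d=y+\beta$, the second, third and fourth moments of $G-d$ are
$$y+1+(\beta-1)^2,\qquad(5-3\beta)y+O(1),\qquad3y^2+O(y).$$
Expanding $d\,f(G/d)$ to fourth order gives
$$w_y(y+\beta)=\frac12+\frac{Q_f(\beta)+o(1)}y,$$
uniformly for bounded $\beta$. Since $w_y$ is convex, for large $y$ it is minimized at a $\beta$ within distance $1$ of the minimizer of $Q_f$. Therefore
$$\inf_dw_y(d)=\frac12+\frac{\min Q_f+o(1)}y .$$

Let $S\ge1$ and $\rho=S/(S+1)$. Under the unconditioned exponential prior, $\Pr(Y=y)=(1-\rho)\rho^y$, and the posterior law of $z$ is that of $\rho G$.

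There is a $y_0$, independent of $S$, such that for $y\ge y_0$ the event $|G-y|\le y^{3/4}$ implies $\rho G\ge L$. Conditioning the prior multiplies its density on $[L,\infty)$ by $e^{L/S}\ge1$. By homogeneity of $\ell_f$,
$$B_f(\nu_S)\ge\rho\sum_{y\ge y_0}(1-\rho)\rho^y\inf_dw_y(d).$$
The claim follows, since $\sum_{y\ge1}\rho^y/y=\log(S+1)$. ∎

## Appendix B. Proof of Lemma 4

Let $V$ be the product of independent Gamma$(2)$ and Beta$(2,\frac32)$ variables, so that
$$\mathbb EV^t=\frac{\Gamma(t+2)^2\,\Gamma(\frac72)}{\Gamma(t+\frac72)}.$$
Put $a_y=\mathbb EV^y/y!$, which is $O(y^{-1/2})$, and $x=y+\frac72$. Gauss's formula for ${}_2F_1$ at $1$, applied with parameters $(2,2;\frac92)$, $(2,2;\frac{11}2)$ and $(2,1;\frac72)$, gives
$$\sum_{y\ge0}\frac{a_y}x=\frac{10}3,\qquad\sum_{y\ge0}\frac{a_y}{x(x+1)}=\frac4{15},\qquad\sum_{y\ge0}\frac{a_y}{y+1}=5.\tag{7}$$

Let $V_y$ have the law of $V$ reweighted by $V^y$. Then
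$$\mu_y:=\mathbb EV_y=\frac{(y+2)^2}x=y+\frac12+\frac9{4x},\qquad\mathbb EV_y^2=\mu_y\mu_{y+1}.$$
Define
$$w_y=\min_d\mathbb E\,\ell_{\alpha'}(V_y,d),\qquad\eta=\mathbb E\,\ell_{\alpha'}(V,\tau)-w_0 .$$
In both cases we find $e_y\ge0$ such that
$$w_y\ge\tfrac12-e_y\qquad\text{and}\qquad\sum_{y\ge0}a_ye_y<\eta.\tag{8}$$

*The case $\alpha'=2$.* The minimizer is $\sqrt{\mu_y\mu_{y+1}}$, which is at least $y+1$. The minimum satisfies
$$2w_y=\mu_{y+1}-\mu_y-\big(\sqrt{\mu_{y+1}}-\sqrt{\mu_y}\big)^2\ge1-\frac9{4x(x+1)}-\frac1{4(y+1)} .$$
So take $e_y=\frac9{8x(x+1)}+\frac1{8(y+1)}$. By (7), $\sum a_ye_y=\frac{37}{40}$, while
$$\eta=\Big(\frac4{\sqrt7}-\frac12\Big)^2>1 .$$

*The case $\alpha'=1$.* The minimizer is $\mu_y$. Differentiating $\mathbb EV^t$ gives
$$w_y=\mu_y\,[2\Psi(y+2)-\Psi(x)],\qquad\Psi(s)=\psi(s+1)-\log s .$$
The standard digamma bounds are
$$0\le\Psi(s)-\frac1{2s}+\frac1{12s^2}\le\frac1{120s^4}.$$
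With $t=(y+2)/x=1-\frac3{2x}$, they yield
$$\frac12-w_y\le\frac{(1-t)^2}2+\frac1{6x}-\frac{t^2}{12x}+\frac1{120x^3}\le\frac1{12x}+\frac{11}{8x^2}=:e_y .$$
Since $x+1\le\frac97x$, (7) gives $\sum a_ye_y\le\frac5{18}+\frac{33}{70}<0.75$, while
$$\eta=\frac87\log\frac{32}7-\frac87+\frac14>0.84 .$$
This proves (8).

For $\rho<1$, define the measure $\nu(dz)=e^z\Pr(\rho V\in dz)$. Then $\int P_z(y)\,\nu(dz)=\rho^ya_y$, and the posterior law of $z$ given $y$ is that of $\rho V_y$. The total mass of $\nu$ is
$$M_\rho=\sum_y\rho^ya_y=O\big((1-\rho)^{-1/2}\big).$$

In both cases the minimizer for $y=0$ exceeds $1$. So for $\rho$ near $1$ and small $\varepsilon$, the function $d\mapsto\mathbb E\,\ell_{\alpha'}(\rho V,d)$ decreases on $[0,\tau+\varepsilon]$. For $y\ge1$, the posterior loss is at least $\rho w_y$. Hence every rule with $d(0)\le\tau+\varepsilon$ satisfies
$$\int\Big(R_{\alpha'}(d,z)-\frac12-\varepsilon\Big)\nu(dz)\ge\mathbb E\,\ell_{\alpha'}(\rho V,\tau+\varepsilon)-\frac12-\sum_{y\ge1}a_ye_y-\Big(\frac{1-\rho}2+\varepsilon\Big)M_\rho .$$
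Let $\varepsilon\to0$ and then $\rho\to1$. The right side tends to a limit of at least $\eta-\sum_{y\ge0}a_ye_y$, which is positive by (8). So the integral is positive for suitable fixed $\rho$ and $\varepsilon$, and the lemma follows. ∎

## Appendix C. Proof of Lemma 10

We apply Lemma 8 to an order $a\in[\alpha,\alpha+D\sqrt\alpha]$, with
$$\beta(y)=b-\frac{\alpha^2}{36(y+b)}.$$
All $o(\cdot)$ terms refer to $\alpha\to\infty$ and are uniform in $a$ and $y$. The function $\beta$ is bounded and increasing, and $d>0$. Also $\beta(a)=\frac\alpha2-\frac\alpha{54}+o(\alpha)\le\frac a2$. It remains to verify (5).

For $a\ge2$ we have
$$\frac{\sinh(at/2)}{\sinh(t/2)}\ge a+\frac{a(a^2-1)}{24}t^2 .$$
Indeed, after multiplying by $\sinh(t/2)$, a comparison of Taylor coefficients reduces this to $1+a^2+\dots+a^{2j-2}\ge j(2j+1)/3$ for $j\ge1$.

Define
$$s=\frac{a^{3/2}}{\sqrt{12}\,u},\qquad\theta=\frac{\sqrt{12}\,(a-1)(b-m_a)}{a^{3/2}} .$$
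Since $|b-m_a|\le D\sqrt\alpha/4$, we have $|\theta|\le\sqrt3D/2<1$. By (3) and the definitions of $x_1$ and $x_2$,
$$\Lambda_a(y)\ge(1-a^{-2})\frac{s^2}2,$$
$$x_1=\theta s-(1+o(1))\frac{s^2}3,\qquad x_2=\theta s-(1+o(1))\frac{s^2}3\cdot\frac u{u+a+1}.$$

*The range $s\ge100$.* Since $u+a+1\le3u$, we have $x_2\le0$. Moreover $x_1\ge-0.35s^2$. As $s^2\le a/3$, we also have $0.35s^2/(a-1)\le0.12$ for large $\alpha$.

The first term of (5) is thus at least $-0.35s^2/0.88>-0.4s^2$. The second term is nonnegative, and the third exceeds $0.4s^2$. So (5) holds.

*The range $s\le100$.* Now $a/u=o(1)$. Hence both $x_1$ and $x_2$ equal $x+o(s^2)$, where $x=\theta s-s^2/3$. Note that $x=O(s)$ and $1-x\ge1-s+s^2/3\ge\frac14$. The left side of (5) is therefore at least
$$\varphi(x)+\frac{s^2}2+o(s^2),\qquad\varphi(x)=x+\log(1-x).$$

For real $\sigma$,
$$\frac d{d\sigma}\Big[\varphi\Big(\sigma-\frac{\sigma^2}3\Big)+\frac{\sigma^2}2\Big]=\frac{\sigma^3}{9(1-\sigma+\sigma^2/3)} .$$
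It follows that $\varphi(\pm s-s^2/3)\ge-s^2/2$. Clearly also $\varphi(-s^2/3)\ge-s^2/3$.

The point $x$ is a convex combination of one of $\pm s-s^2/3$, with weight $|\theta|$, and of $-s^2/3$, with weight $1-|\theta|$. Since $\varphi$ is concave,
$$\varphi(x)+\frac{s^2}2\ge(1-|\theta|)\frac{s^2}6\ge\Big(1-\frac{\sqrt3D}2\Big)\frac{s^2}6 .$$
For large $\alpha$ this dominates the $o(s^2)$ term, so (5) holds in this range too. ∎
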